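\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\TVD}{\mathrm{TVD}}
\newcommand{\BD}{D_\beta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PM}{\mathcal{P}_M}
\newcommand{\ind}{\mathbf{1}}

\title{\bf A Sharp Threshold for the Stability of $\beta$-Divergence\\ Bayesian Inference under Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jewson, Smith and Holmes bound the change in a $\beta$-divergence posterior predictive when the likelihood model or the data generating process is perturbed by $\epsilon$ in total variation. Their bounds contain remainders that are controlled only in regular parametric models. We determine how much stability survives without that regularity. Suppose that $1<\beta\le2$, that the data are independent and identically distributed, that all densities are bounded by $M$, and that the prior has mass within $\epsilon$ of the data generating process. Let $w$ be the learning rate and put $\kappa=wM^{\beta-1}$. For continuous data, the worst-case limit superior of the $\beta$-divergence between two predictives is, up to constants depending on $\beta$, equal to $M^{\beta-1}$ times
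\[
\min\{\epsilon/(1-\kappa),\ \epsilon^{2/3}\}\quad\text{if }\kappa<1,\qquad
\max\{\epsilon^{2/3},\ \min(\kappa-1,1)^2\}\quad\text{if }\kappa\ge1 .
\]
Stability for all such priors therefore holds exactly when $\kappa\le1$. The same threshold applies at each continuous data generating density with supremum $M$. Above it there are two correctly specified countable models, with arbitrarily close log-densities, whose predictives stay apart in total variation, although Bayes' rule learns the truth under both. This counterexample extends to all smooth bounded separable Bregman scores, and the learning rate that calibrates such a score for a Gaussian mean always lies above the threshold.
\end{abstract}

\section{Introduction}

A general Bayesian analysis (Bissiri et al., 2016) updates a prior $\pi$ on a model $\{f_\theta\}$ by
\begin{equation}\label{eq:post}
\pi_n(d\theta)\propto\exp\Big\{-w\sum_{i=1}^n\ell(y_i,f_\theta)\Big\}\pi(d\theta),
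\end{equation}
where $\ell$ is a loss and $w>0$ is a learning rate. A widely used robust choice is the $\beta$-divergence loss (Basu et al., 1998; Ghosh and Basu, 2016),
\begin{equation}\label{eq:loss}
\ell(y,f)=-\frac{f(y)^{\beta-1}}{\beta-1}+\frac1\beta\int f^\beta d\mu ,
\end{equation}
and the resulting update is called $\beta$D-Bayes. Jewson, Smith and Holmes (2024), henceforth JSH, argue that it protects a decision maker (DM) who can specify the model and the data generating process (DGP) only up to a small total variation distance (TVD). For densities bounded by $M$, their bounds on the change in the posterior predictive consist of a term of order $M^{\beta-1}\epsilon$ and remainders that measure posterior concentration. They control the remainders with a finite-dimensional Bernstein--von Mises theorem.

Neither a TVD neighbourhood nor a density bound refers to a parametrisation. It is natural to hope that the remainders can be removed altogether, so that the guarantee covers any prior with mass near the DGP. We show that the answer is decided by one number, $\kappa=wM^{\beta-1}$.

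An example shows what can go wrong. Take $\beta=2$ and $w=1$, and let the DGP $g$ be uniform on $[0,0.1]$. Put half of the prior mass on $g$ and spread the rest as follows. Draw $K\ge1$ with probability $1/\{K(K+1)\}$. Cut $[0,0.1]$ into $K$ equal bins and each bin into $100$ equal slots, and pick one slot per bin at random. The corresponding density equals $10$ on the picked slots, $0.099$ on $[1,11]$, and $0$ elsewhere. Almost surely, for all large $n$, the first $n$ observations occupy different bins when $K=n^4$. A fraction $100^{-n}$ of the densities with this $K$ then covers every observation, and each of those beats $g$ by more than $4.9$ in loss per observation. Since $4.9>\log100$, the posterior odds against $g$ diverge. In the limit the predictive gives probability $0.99$ to an interval where no observation ever falls. Now change units so that the data lie in $[0,1]$, and transform the model accordingly. By Corollary~\ref{cor:iff} below, the predictive converges to the truth.

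Our main result is the exact order of the worst-case instability for all $\epsilon$ and $\kappa$, when $1<\beta\le2$ and the data are continuous (Theorems~\ref{thm:upper} and~\ref{thm:lower}). A bound linear in $\epsilon$ holds for $\kappa<1$, but its multiplier must grow like $1/(1-\kappa)$. At $\kappa=1$ the best exponent of $\epsilon$ is $2/3$. For $\kappa>1$ no bound tends to zero with $\epsilon$. We then show that the threshold occurs at every bounded continuous DGP, and for every smooth bounded separable Bregman score (Theorem~\ref{thm:fixed}). For Gaussian data and $w=1$, it sits at standard deviation $(2\pi)^{-1/2}$, whatever the value of $\beta$.

Earlier work gives sufficient conditions for \eqref{eq:post} to concentrate. Miller (2021) treats finite-dimensional models. Ghosh and Basu (2017) treat $\beta$D-Bayes under testing and prior negligibility assumptions. Zhang (2006), Gr\"unwald and Mehta (2020) and Syring and Martin (2023) work with exponential moment conditions, such as the central condition of van Erven et al.\ (2015), which ask that $w$ be small enough. Mildner (2026) relaxes these conditions using sieves. These results do not identify the rate at which $\beta$D-Bayes fails. Our upper bound uses Zhang's argument together with a new pointwise inequality that remains informative at the critical rate. The quantity $\kappa$ compares the curvature of the loss with that of the log-score. On finite sample spaces, such a comparison is known to determine the mixability constant (van Erven et al., 2012).

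Our lower bounds borrow two ideas. Densities that oscillate on fine partitions were used by Barron et al.\ (1999) to make Bayes' rule inconsistent. Gr\"unwald and Langford (2007) showed that many poor hypotheses can outweigh one good hypothesis under misspecification; see also Gr\"unwald and van Ommen (2017). In our examples above the threshold, the truth has prior probability $1/2$, so the failure is due to the loss. To reach the sharp order we must also stop the predictive from averaging the oscillations away. We do so by making a single density dominate the posterior, as in the frozen phase of the random energy model (Derrida, 1981).

Section~\ref{sec:frame} sets out the framework. Section~\ref{sec:worst} gives the matching bounds, and Section~\ref{sec:fixed} treats a fixed DGP. Section~\ref{sec:w} draws the consequences for setting $w$. All proofs are in the appendix.

\section{A framework for stability without concentration}\label{sec:frame}

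\subsection{$\beta$D-Bayes and Bregman scores}

Let $\PM$ be the set of probability densities with respect to a $\sigma$-finite measure $\mu$ that are bounded by $M$. A \emph{model in $\PM$} is a jointly measurable family $f=\{f_\theta:\theta\in\Theta\}\subset\PM$, where $\Theta$ is any measurable space. The observations $y=(y_1,y_2,\dots)$ are independent with density $g\in\PM$.

\begin{definition}[Smooth bounded separable Bregman score]\label{def:breg}
Let $\phi$ be continuous on $[0,\infty)$, with a continuous and strictly positive derivative on $(0,\infty)$. Put $\chi(t)=\int_0^tu\phi'(u)du$. The associated loss is
\[
\ell(y,f)=-\phi(f(y))+\int\chi(f)d\mu .
\]
\end{definition}

This loss is uniformly bounded over $\PM$. Its excess risk is $\E_g[\ell(Y,f)-\ell(Y,g)]=\int d(g,f)d\mu$, where
\begin{equation}\label{eq:d}
d(s,t)=\chi(t)-\chi(s)-s\{\phi(t)-\phi(s)\}=\int_s^t(u-s)\phi'(u)du .
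\end{equation}
The choice $\phi(t)=t^{\beta-1}/(\beta-1)$ gives \eqref{eq:loss}, and the excess risk is then the $\beta$-divergence $\BD(g\|f)$. As in JSH, we take $1<\beta\le2$ throughout. Bayes' rule has $\phi=\log$ and $w=1$, and is excluded from Definition~\ref{def:breg} by continuity at $0$.

\subsection{Posterior predictive stability}

The posterior predictive after $n$ observations is $m_{f,n}(\cdot|y)=\int f_\theta(\cdot)\pi_n(d\theta)$. We omit the data from the notation when they are clear. Theorems 2 and 4 of JSH bound the divergence between two such predictives, and are informative when the posterior lies close to the DGP in TVD. We replace their conditions on the posterior by the following condition on the prior.

\begin{definition}[$\epsilon$-adequate analysis]
A triple $(f,\pi,g)$, with $f$ a model in $\PM$ and $g\in\PM$, is \emph{$\epsilon$-adequate} if $\pi\{\theta:\TVD(g,f_\theta)\le\epsilon'\}>0$ for every $\epsilon'>\epsilon$.
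\end{definition}

A $0$-adequate analysis becomes $\epsilon$-adequate if every $f_\theta$ is moved by at most $\epsilon$ in TVD, or if $g$ is moved by that amount.

\begin{remark}
We use no result of JSH, and one of them needs correction for $\beta<2$. The proof of their Lemma A.2 uses $gf^{\beta-2}\le M^{\beta-1}$, which fails where $f$ is small. On two points take $g=(1/2,1/2)$, $f=(1-\epsilon,\epsilon)$ and $h=(1,0)$. Then
\[
\BD(g\|h)-\BD(g\|f)=\frac{\epsilon^{\beta-1}}{2(\beta-1)}+O(\epsilon).
\]
One-element models have no remainders, so this also contradicts the linear bound in their Theorem 1. Their Theorems 3 and 4 do not use that lemma. The phenomenon studied here is a separate one, and occurs at $\beta=2$ as well.
\end{remark}

\section{Stability to the likelihood and to the data generating process}\label{sec:worst}

For $\kappa=wM^{\beta-1}$ and $x\ge0$, define
\[
\Omega_\kappa(x)=
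\begin{cases}
\min\{x/(1-\kappa),\ x^{2/3}\},&\kappa<1,\\
\max\{x^{2/3},\ \min(\kappa-1,1)^2\},&\kappa\ge1.
\end{cases}
\]
We write $C_\beta$ for finite constants that depend only on $\beta$.

\subsection{The stability of the $\beta$D-Bayes}

\begin{theorem}[Predictive approximation of the DGP under an arbitrary prior]\label{thm:upper}
Let $f$ be a model in $\PM$, let $g\in\PM$ and let $\epsilon\ge0$. Suppose that $\pi_\epsilon:=\pi\{\theta:\TVD(g,f_\theta)\le\epsilon\}>0$. Then the $\beta$D-Bayes predictive satisfies, for every $n\ge1$,
\[
\E\,\BD(g\|m_{f,n})\le C_\beta M^{\beta-1}\,\Omega_\kappa\Big(\epsilon+\frac{\log(1/\pi_\epsilon)}{\kappa n}\Big).
\]
Moreover, $\limsup_n\BD(g\|m_{f,n})\le C_\beta M^{\beta-1}\Omega_\kappa(\epsilon)$ almost surely.
\end{theorem}

\begin{corollary}[Stability of the posterior predictive]\label{cor:stab}
Let $0\le\epsilon\le1$. Let $(h,\pi^{(1)},g_1)$ and $(f,\pi^{(2)},g_2)$ be $\epsilon$-adequate, with $\TVD(g_1,g_2)\le\epsilon$. If $y^{(j)}$ is sampled from $g_j$, then almost surely
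\[
\limsup_{n\to\infty}\BD\big(m_{h,n}(\cdot|y^{(1)})\,\big\|\,m_{f,n}(\cdot|y^{(2)})\big)\le C_\beta M^{\beta-1}\Omega_\kappa(\epsilon).
\]
\end{corollary}

The two models may have different parameter spaces and priors. No smoothness, identifiability or entropy condition is imposed. For fixed $\kappa<1$, Corollary~\ref{cor:stab} gives the order $M^{\beta-1}\epsilon$ sought by JSH with no remainder.

\subsection{The limits of this stability}

The bound is attained by perturbing either the model alone or the DGP alone.

\begin{theorem}[A matching lower bound]\label{thm:lower}
Let $\mu$ be Lebesgue measure on $\R$, let $w,M>0$ and let $0<\epsilon\le1$. There are $g_1,g_2\in\PM$ with $\TVD(g_1,g_2)=\epsilon$, a prior on $\{0,1,2,\dots\}$ with $\pi(0)=1/2$, and models $f,h$ in $\PM$ with
\[
f_0=g_1,\qquad h_0=g_2,\qquad f_\theta=h_\theta\quad(\theta\ge1),
\]
such that the following holds for $\beta$D-Bayes. If $y^{(j)}$ is sampled from $g_j$, then almost surely
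\begin{align*}
\limsup_{n\to\infty}\BD\big(m_{h,n}(\cdot|y^{(2)})\,\big\|\,m_{f,n}(\cdot|y^{(2)})\big)&\ge\tfrac1{512}M^{\beta-1}\Omega_\kappa(\epsilon),\\
\limsup_{n\to\infty}\BD\big(m_{f,n}(\cdot|y^{(1)})\,\big\|\,m_{f,n}(\cdot|y^{(2)})\big)&\ge\tfrac1{512}M^{\beta-1}\Omega_\kappa(\epsilon).
\end{align*}
\end{theorem}

These models and DGPs lie in the neighbourhoods of Definitions 1 and 2 of JSH. The proof shows that, in the two correctly specified analyses, the posterior concentrates on the truth. The posterior expected TVD appearing in Theorems 2 and 4 of JSH therefore vanishes for them. It follows that the concentration remainders $1/c$ in those theorems cannot be dropped, even asymptotically, once $\Omega_\kappa(\epsilon)/\epsilon$ is large. This happens for small $\epsilon$ whenever $\kappa$ is close to $1$ or larger.

\section{Stability at a fixed data generating process}\label{sec:fixed}

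In Theorem~\ref{thm:lower} the DGP is chosen for the purpose, and the predictives are shown to differ only along a subsequence. The next result holds at any bounded continuous DGP and for all large $n$. It is stated in TVD, so that Bayes' rule and its robust alternatives are judged on the same scale.

\begin{theorem}[The threshold for a Bregman score]\label{thm:fixed}
Let $g$ be a bounded continuous Lebesgue density on $\R^p$, and put $M=\sup g$. Use \eqref{eq:post} with a loss from Definition~\ref{def:breg}, and let
\[
\kappa=w\sup_{0<t\le M}t\phi'(t).
\]
\begin{enumerate}
\item[(a)] If $\kappa\le1$, then $\TVD(g,m_{f,n})\to0$ almost surely for every countable model in $\PM$ and every prior that gives $g$ positive mass.
\item[(b)] If $\kappa>1$, there is $\delta_0>0$ with the following property. For every $\epsilon>0$ there are countable models $f,h$ in $\PM$ and a common prior, with
\[
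f_0=h_0=g,\qquad\pi(0)=\tfrac12,\qquad e^{-\epsilon}h_\theta\le f_\theta\le e^{\epsilon}h_\theta\quad\text{for all }\theta,
\]
such that almost surely
\[
\TVD(g,m_{h,n})\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\TVD(m_{h,n},m_{f,n})\ge\delta_0 .
\]
Under Bayes' rule, both predictives converge to $g$ in TVD almost surely.
\end{enumerate}
\end{theorem}

JSH identify uniform closeness of log-densities as the demanding requirement under which Bayes' rule is stable. Part (b) shows that, above the threshold, even this requirement together with correct specification does not make a robust update stable. For the $\beta$-divergence we have $t\phi'(t)=t^{\beta-1}$, so the two definitions of $\kappa$ agree.

\begin{corollary}[When $\beta$D-Bayes learns the DGP]\label{cor:iff}
If $wM^{\beta-1}\le1$, then $\TVD(g,m_{f,n})\to0$ almost surely in every $0$-adequate analysis. If $wM^{\beta-1}>1$, then every continuous density $g$ on $\R^p$ with supremum $M$ has a $0$-adequate analysis in which $\liminf_n\TVD(g,m_{f,n})>0$ almost surely.
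\end{corollary}

\section{Setting $w$}\label{sec:w}

\subsection{Using the density bound}

A DM who has specified $M$ can take $w=\tfrac12M^{1-\beta}$. This secures the linear bound in Corollary~\ref{cor:stab} and makes the posterior invariant to a change of units. The value $w=1$, which JSH use in their appendix, has neither property in general. With $w=1$ the threshold reads $M\le1$, so no choice of $\beta\in(1,2]$ moves it.

\subsection{Calibration}

A common alternative matches the posterior variance to the sampling variance of the loss minimiser (Lyddon et al., 2019; Giummol\`e et al., 2019). Consider a regular one-parameter family through $g$ with score function $\psi$, and put $\omega=g\phi'(g)$. The expected curvature of the loss and the variance of its gradient are
\[
H=\E_g[\omega\psi^2],\qquad V=\mathrm{Var}_g(\omega\psi).
\]
The two asymptotic variances are $1/(nwH)$ and $V/(nH^2)$, so the calibrated rate is $w=H/V$.

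\begin{corollary}[Calibrated rates exceed the threshold]\label{cor:cal}
In the setting of Theorem~\ref{thm:fixed}, suppose that $\psi\ne0$ almost surely under $g$ and that $0<H,V<\infty$. Then $w=H/V$ gives $\kappa>1$.
\end{corollary}

Thus no loss in Definition~\ref{def:breg} has a single rate that is both calibrated in such a family and stable over all countable models in $\PM$ that contain $g$. Bayes' rule has both properties. For $\beta$D-Bayes and the mean of a Gaussian with variance $\varsigma^2$,
\[
H=\frac{M^{\beta-1}}{\varsigma^2\beta^{3/2}},\qquad V=\frac{M^{2\beta-2}}{\varsigma^2(2\beta-1)^{3/2}},
\]
so calibration gives $\kappa=(2-1/\beta)^{3/2}$. Keeping $\kappa\le1$ widens asymptotic credible intervals by a factor of at least $(2-1/\beta)^{3/4}$. This is about $1.13$ at the value $\beta=1.22$ used by JSH, and about $1.36$ at $\beta=2$.

\section{Discussion}

For continuous data, the density bound $M$ does more than scale the stability guarantee for $\beta$D-Bayes. Together with $w$, it decides whether a guarantee valid for all adequate priors exists.

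The counterexamples use infinitely many increasingly oscillatory densities, and do not conflict with the asymptotics of a fixed regular parametric model. They show that any extension of the results of JSH to $\kappa>1$ must restrict the complexity of the model or the prior.

Three questions are left open. We have not optimised the dependence of $C_\beta$ on $\beta$. The upper bounds apply to discrete data, but we do not claim that the threshold is sharp there. Finally, non-separable losses, such as the $\gamma$-divergence and kernel scores, are not covered.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.} 27, 536--561.

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.

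Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B} 78, 1103--1130.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 2613--2626.

Ghosh, A. and Basu, A. (2016). Robust Bayes estimation using the density power divergence. \emph{Ann. Inst. Statist. Math.} 68, 413--437.

Ghosh, A. and Basu, A. (2017). A general robust Bayes pseudo-posterior: exponential convergence results with applications. arXiv:1708.09692.

Giummol\`e, F., Mameli, V., Ruli, E. and Ventura, L. (2019). Objective Bayesian inference with proper scoring rules. \emph{Test} 28, 728--755.

Gr\"unwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Mach. Learn.} 66, 119--149.

Gr\"unwald, P. and Mehta, N. A. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \emph{J. Mach. Learn. Res.} 21.

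Gr\"unwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Anal.} 12, 1069--1103.

Jewson, J., Smith, J. Q. and Holmes, C. (2024). On the stability of general Bayesian inference. arXiv:2301.13701. Numbering refers to the version of April 2024.

Lyddon, S. P., Holmes, C. C. and Walker, S. G. (2019). General Bayesian updating and the loss-likelihood bootstrap. \emph{Biometrika} 106, 465--478.

Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.} 22.

Syring, N. and Martin, R. (2023). Gibbs posterior concentration rates under sub-exponential type losses. \emph{Bernoulli} 29. arXiv:2012.04505.

van Erven, T., Gr\"unwald, P., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. \emph{J. Mach. Learn. Res.} 16, 1793--1861.

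van Erven, T., Reid, M. D. and Williamson, R. C. (2012). Mixability is Bayes risk curvature relative to log loss. \emph{J. Mach. Learn. Res.} 13, 1639--1663.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory} 52, 1307--1321.
\par}

\appendix
\section{Notation and proofs}

\subsection{Notation}

For a loss from Definition~\ref{def:breg}, put $L_n(\theta)=\sum_{i\le n}\{\ell(y_i,f_\theta)-\ell(y_i,g)\}$ and
\begin{align}
\rho_g(f)&=-\frac1w\log\E_g\,e^{-w\{\ell(Y,f)-\ell(Y,g)\}}\nonumber\\
&=\int\{\chi(f)-\chi(g)\}d\mu-\frac1w\log\int g\,e^{w\{\phi(f)-\phi(g)\}}d\mu .\label{eq:rho}
\end{align}
Since $\log x\le x-1$,
\begin{equation}\label{eq:r}
\rho_g(f)\ge\int r_w(g,f)d\mu,\qquad r_w(s,t):=\chi(t)-\chi(s)-\frac sw\big(e^{w\{\phi(t)-\phi(s)\}}-1\big).
\end{equation}
Differentiating in $t$ shows that, for $s>0$,
\begin{equation}\label{eq:J}
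r_w(s,t)=\int_s^tu\phi'(u)\big(1-e^{-J(u)}\big)du,\qquad J(u):=\int_s^u\{1-wv\phi'(v)\}\frac{dv}v .
\end{equation}

Sections A.2--A.4 concern the $\beta$-divergence. There we write $a=\beta-1\in(0,1]$, so that $\phi(t)=t^a/a$ and $\chi(t)=t^\beta/\beta$. Replacing $\mu$ by $M\mu$ and each density $f$ by $f/M$ multiplies the loss and $\BD$ by $M^{-a}$ and preserves the TVD. The posterior is unchanged if $w$ is replaced by $\kappa$. On $\R$ the same effect is obtained by rescaling $y$. In those sections we therefore assume that
\[
M=1\qquad\text{and}\qquad w=\kappa .
\]

\subsection{Useful lemmas for proving Theorems~\ref{thm:upper} and~\ref{thm:lower}}

For $s,t\in[0,1]$ let $z=\max(s,t)$ and $\delta=|s-t|/z$, with $\delta=0$ if $z=0$. Put $q(s,t)=z^\beta\delta^2$.

\begin{lemma}[Equivalent forms of the divergence]\label{lem:q}
For $s,t\in[0,1]$,
\[
(s-t)^2\le q\le|s-t|,\qquad\tfrac12q\le d\le\tfrac1aq,\qquad\tfrac14q\le(s^{\beta/2}-t^{\beta/2})^2\le q .
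\]
Moreover, $d(s,\cdot)$ is convex.
\end{lemma}

\begin{proof}
The first pair of bounds follows from $q=z^{\beta-2}(s-t)^2=z^a\delta|s-t|$. In \eqref{eq:d} we have $\phi'(u)=u^{a-1}\ge z^{a-1}$, so $d\ge q/2$. Also
\begin{equation}\label{eq:phi}
|\phi(t)-\phi(s)|=z^a\{1-(1-\delta)^a\}/a\le z^a\delta/a .
\end{equation}
Together with $|u-s|\le z\delta$, this gives $d\le q/a$. The third pair follows from $\delta/2\le1-(1-\delta)^{\beta/2}\le\delta$. Finally, $\chi$ is convex and $\phi$ is concave.
\end{proof}

The next lemma is the source of both the threshold and the exponent $2/3$. Its quadratic term vanishes at $\kappa=1$, while its cubic term remains.

\begin{lemma}[A pointwise inequality]\label{lem:r}
Let $s,t\in[0,1]$. If $0<\kappa\le1$, then
\[
r_\kappa(s,t)\ge\frac a{160}\,z^\beta\delta^2(1-\kappa+\delta).
\]
If $1\le\kappa\le2$, then $r_\kappa(s,t)\ge r_1(s,t)-a^{-2}e^{2/a}(\kappa-1)q(s,t)$.
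\end{lemma}

\begin{proof}
By continuity we may assume $s,t>0$. Let $\kappa\le1$. For $0<v\le z$ we have $1-v^a\ge a(1-v)\ge a(1-v/z)$, and hence
\[
1-\kappa v^a\ge\max(1-\kappa,\,1-v^a)\ge\frac a2\{(1-\kappa)+(1-v/z)\}.
\]
In particular, $J(u)$ in \eqref{eq:J} has the sign of $u-s$. Write $u=(1-x)s+xt$ with $x\in[0,1]$. As $v$ runs from $s$ to $u$, the ratio $v/z$ covers a subinterval of $[0,1]$ of length $x\delta$. Using $1/v\ge1/z$, we obtain
\[
|J(u)|\ge j:=\frac a2\Big\{(1-\kappa)x\delta+\frac{x^2\delta^2}2\Big\}.
\]
Since $j\le1$, we have $|1-e^{-J(u)}|\ge1-e^{-j}\ge j/2$. Also $u\ge zx(1-x)$, so $u^a\ge z^ax(1-x)$. Therefore
\begin{align*}
r_\kappa(s,t)&=z\delta\int_0^1u^a|1-e^{-J(u)}|dx
\ge\frac a4z^\beta\delta^2\int_0^1x(1-x)\Big\{(1-\kappa)x+\frac{\delta x^2}2\Big\}dx\\
&=\frac a4z^\beta\delta^2\Big(\frac{1-\kappa}{12}+\frac\delta{40}\Big).
\end{align*}
This proves the first claim.

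For the second, let $X=\phi(t)-\phi(s)$. Then $\partial_\kappa r_\kappa=-s\int_0^Xve^{\kappa v}dv\ge-sX^2e^{2|X|}$ for $\kappa\le2$. By \eqref{eq:phi}, $|X|\le1/a$ and $sX^2\le q/a^2$. Integrating in $\kappa$ completes the proof.
\end{proof}

The last lemma says that, in a random collection of suitable size, one member carries almost all the weight with probability bounded away from zero. For $0<u<\tau<1$ define
\[
P_n(j)=\binom nj2^{-n},\quad W_n(j)=(1+\tau)^j(1-\tau)^{n-j},\quad x_n=\Big\lfloor\frac{n(1+u)}2\Big\rfloor,\quad N_n=\Big\lceil\frac1{P_n(x_n)}\Big\rceil .
\]

\begin{lemma}[A single dominant weight]\label{lem:freeze}
Fix $0<u<\tau<1$ and $\eta>0$. Let $S_1,\dots,S_{N_n}$ be independent $\mathrm{Bin}(n,1/2)$ variables. There is $c_0>0$ such that, for all large $n$, with probability at least $c_0$ some index $j$ satisfies
\[
S_j\ge x_n\qquad\text{and}\qquad\sum_{i\ne j}W_n(S_i)\le\eta W_n(S_j).
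\]
\end{lemma}

\begin{proof}
Drop the subscript $n$. Note that $1\le NP(x)\le2$ and $N\to\infty$. Constants below do not depend on $n$.

For $l\ge x$,
\[
\frac{P(l+1)}{P(l)}\le\frac{n-x}{x+1}\longrightarrow\vartheta:=\frac{1-u}{1+u}<1 .
\]
Hence $\Pr(S_1>x)\le C_1/N$ for large $n$. Consequently $\Pr(S_1\le x)\ge1/2$ and $\Pr(S_1\le x)^{N-1}\ge c_1>0$.

For $1\le l\le x$,
\[
\frac{P(l-1)W(l-1)}{P(l)W(l)}=\frac l{n-l+1}\cdot\frac{1-\tau}{1+\tau}\le\frac{1+u}{1-u}\cdot\frac{1-\tau}{1+\tau}<1 .
\]
Summing a geometric series gives $\E[W(S_1)\mid S_1\le x]\le C_2W(x)/N$.

Choose an integer $L\ge1$ with $2C_2\{(1-\tau)/(1+\tau)\}^L\le\eta$. Let $E_j$ be the event that $S_j=x+L$, that $S_i\le x$ for all $i\ne j$, and that $\sum_{i\ne j}W(S_i)\le2C_2W(x)$. These events are disjoint, and each implies the conclusion. By independence and Markov's inequality,
\[
\Pr\Big(\bigcup_jE_j\Big)\ge\frac{c_1}2NP(x+L)\ge\frac{c_1}2\,\frac{P(x+L)}{P(x)}\longrightarrow\frac{c_1}2\vartheta^L>0 .\qedhere
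\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:stab}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Q(\theta)=\int q(g,f_\theta)d\mu\le2$ and $\bar Q_n=\int Q\,d\pi_n$. Lemma~\ref{lem:q} gives $\BD(g\|m_{f,n})\le\bar Q_n/a$. If $\kappa>2$, then $\Omega_\kappa\ge1$ and there is nothing more to prove. Assume $\kappa\le2$.

Evaluate $z$ and $\delta$ at $(g,f_\theta)$. Since $\int z^\beta d\mu\le2$, H\"older's inequality gives $\int z^\beta\delta^3d\mu\ge Q^{3/2}/\sqrt2$. Put $c=a/(160\sqrt2)$. By \eqref{eq:r} and Lemma~\ref{lem:r}, $\rho_g(f_\theta)\ge\Psi(Q(\theta))$, where
\[
\Psi(Q)=\begin{cases}cQ^{3/2}+c(1-\kappa)Q,&\kappa\le1,\\ cQ^{3/2}-a^{-2}e^{2/a}(\kappa-1)Q,&1<\kappa\le2.\end{cases}
\]
The function $\Psi$ is continuous and convex, and for $x\ge0$,
\begin{equation}\label{eq:inv}
\Psi(Q)\le2x/a\quad\Longrightarrow\quad Q\le C_\beta\Omega_\kappa(x).
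\end{equation}
For $\kappa\le1$ this holds because each term of $\Psi$ is at most $2x/a$. For $\kappa>1$ it holds because either $cQ^{3/2}\le4x/a$ or $cQ^{3/2}\le2a^{-2}e^{2/a}(\kappa-1)Q$.

We now follow Zhang (2006). Define
\[
Z_n=\int e^{-\kappa L_n}d\pi,\qquad U_n=\int e^{\kappa n\rho_g(f_\theta)-\kappa L_n(\theta)}\pi(d\theta).
\]
By \eqref{eq:rho}, $U_n$ is a positive martingale with mean one. Let $\nu$ be the prior conditioned on $\{\TVD(g,f_\theta)\le\epsilon\}$. Jensen's inequality gives
\[
\kappa n\int\rho_g(f_\theta)\pi_n(d\theta)\le\log\frac{U_n}{Z_n},\qquad Z_n\ge\pi_\epsilon\exp\Big(-\kappa\int L_nd\nu\Big).
\]
By convexity of $\Psi$, it follows that
\begin{equation}\label{eq:main}
\Psi(\bar Q_n)\le\frac1n\int L_nd\nu+\frac{\log U_n+\log(1/\pi_\epsilon)}{\kappa n}.
\end{equation}
The first term on the right is an average of bounded, independent and identically distributed variables. Their mean is $\int\BD(g\|f_\theta)d\nu$, which is at most $2\epsilon/a$ by Lemma~\ref{lem:q}.

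Take expectations in \eqref{eq:main}. Since $\E\log U_n\le0$ and $\Psi(\E\bar Q_n)\le\E\Psi(\bar Q_n)$, the first claim follows from \eqref{eq:inv}. Almost surely $\sup_nU_n<\infty$, so the strong law and the continuity of $\Psi$ give $\Psi(\limsup_n\bar Q_n)\le2\epsilon/a$. The second claim follows from \eqref{eq:inv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stab}]
By Lemma~\ref{lem:q}, for $F,F'\in\mathcal P_1$ the divergence $\BD(F\|F')$ lies between $1/2$ and $4/a$ times $\|F^{\beta/2}-F'^{\beta/2}\|_2^2$. The triangle inequality in $L^2$ then gives
\[
\BD(m_{h,n}\|m_{f,n})\le\frac{24}a\big\{\BD(g_1\|m_{h,n})+\BD(g_1\|g_2)+\BD(g_2\|m_{f,n})\big\}.
\]
The middle term is at most $2\epsilon/a\le2\Omega_\kappa(\epsilon)/a$. For the other two, apply Theorem~\ref{thm:upper} along a sequence $\epsilon'\downarrow\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

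\begin{proof}
\emph{Step 1: the densities.} Put $\sigma=\Omega_\kappa(\epsilon)^{1/2}/8\le1/8$ and $s=1-\sigma$. Let
\[
g_2=s\ind_{[0,1/s)},\qquad g_1=s\ind_{[\epsilon/s,(1+\epsilon)/s)} .
\]
Then $\TVD(g_1,g_2)=\epsilon$ and
\[
D_0:=\BD(g_2\|g_1)=\frac\epsilon s\{d(s,0)+d(0,s)\}=\frac{\epsilon s^a}a\ge\frac{7\epsilon}8 .
\]
Given $K$ and $\xi\in\{-1,1\}^K$, cut $[0,1/s)$ into $K$ equal cells. Let $\xi(y)$ equal $\xi_j$ on the left half of cell $j$ and $-\xi_j$ on its right half. For $\lambda\in[0,1]$ define
\[
F_\xi(y)=\lambda\{s+\sigma\xi(y)\}\ind_{[0,1/s)}(y)+(1-\lambda)s\ind_{[-1/s,0)}(y).
\]
This is a density in $\mathcal P_1$. Let $b=\{\phi(\lambda(s+\sigma))-\phi(\lambda(s-\sigma))\}/2$. Under $g_2$ the variable $\xi(Y)$ is a fair sign, and $\ell(Y,F_\xi)-\ell(Y,g_2)=\BD(g_2\|F_\xi)-b\xi(Y)$. Hence
\[
\rho(\lambda):=\rho_{g_2}(F_\xi)=\BD(g_2\|F_\xi)-\kappa^{-1}\log\cosh(\kappa b).
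\]
This quantity is continuous in $\lambda$ and does not depend on $K$ or $\xi$. With $\tau=\tanh(\kappa b)$, we have for $y\in[0,1/s)$
\begin{equation}\label{eq:weight}
e^{-\kappa\{\ell(y,F_\xi)-\ell(y,g_2)\}}=e^{-\kappa\rho(\lambda)}\{1+\tau\xi(y)\}.
\end{equation}
Both $g_1$ and $g_2$ vanish on $[-1/s,0)$ and are constant on all but at most one cell. Since $\sigma\le s\le1$,
\begin{equation}\label{eq:far}
\|g_j-F_\xi\|_2^2\ge(1-\lambda)^2\sigma^2+(1-1/K)\lambda^2\sigma^2\ge(1-1/K)\sigma^2/2,\qquad j=1,2.
\end{equation}

\emph{Step 2: the choice of $\lambda$.} At $\lambda=1$, we use $1\le\phi'\le1/(1-2\sigma)$ on $[1-2\sigma,1]$. This gives $b\ge\sigma$ and
\[
\BD(g_2\|F_\xi)\le\frac{\sigma^2}{2(1-\sigma)(1-2\sigma)}\le\frac{\sigma^2}2(1+5\sigma).
\]
Let $\bar\kappa=\min(\kappa,2)$. The function $\kappa^{-1}\log\cosh(\kappa\sigma)$ increases in $\kappa$, and $\log\cosh x\ge x^2/2-x^4/12$. Therefore
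\[
\rho(1)\le\frac{\sigma^2}2(1-\bar\kappa+8\sigma)\le\frac\epsilon{64}.
\]
To check the last inequality for $\kappa<1$, note that $\sigma^2(1-\kappa)$ and $8\sigma^3$ are both at most $\epsilon/64$. For $\kappa\ge1$, either $8\sigma=\bar\kappa-1$ or $8\sigma^3=\epsilon/64$.

Thus $\rho(1)<D_0$, while $\rho(0)=s^a/a\ge D_0$. By continuity we can fix $\lambda\in(0,1]$ such that $\rho:=\rho(\lambda)$ satisfies
\[
0<\rho<D_0 .
\]
Since $\lambda>0$, we have $0<\tau<1$. Every $f_\theta=h_\theta$ with $\theta\ge1$ will be of the form $F_\xi$ for this $\lambda$.

\emph{Step 3: the correctly specified analyses are consistent.} Passing from $g_2$ to $g_1$ moves mass to a set where $F_\xi=0$. Hence $\int g_1e^{\kappa\phi(F_\xi)}\le\int g_2e^{\kappa\phi(F_\xi)}$. Both densities are uniform with height $s$, so \eqref{eq:rho} gives $\rho_{g_1}(F_\xi)\ge\rho$.

Consider model $f$ under $g_1$, or model $h$ under $g_2$. In either case the posterior odds against $\theta=0$ have expectation at most $e^{-\kappa n\rho}$. This is summable, so the odds tend to zero almost surely. Any two members of $\mathcal P_1$ are within $\sqrt2$ in $L^2$, and so almost surely
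\begin{equation}\label{eq:cons}
\|m_{f,n}(\cdot|y^{(1)})-g_1\|_2\to0,\qquad\|m_{h,n}(\cdot|y^{(2)})-g_2\|_2\to0 .
\end{equation}

\emph{Step 4: a random model.} Let $I(u)$ be the Kullback--Leibler divergence of $\mathrm{Ber}((1+u)/2)$ with respect to $\mathrm{Ber}((1+\tau)/2)$. Fix $u\in(0,\tau)$ so close to $\tau$ that
\[
I(u)<\min\{I(0),\ \kappa(D_0-\rho)\},\qquad\text{where }I(0)=-\tfrac12\log(1-\tau^2).
\]
Set $n_1=2$ and $n_{k+1}=n_k^4$. Block $k$ of the model consists of $N_{n_k}$ densities $F_\xi$ with $K=n_k^4$, where $N_n$ is as in Lemma~\ref{lem:freeze}. All sign vectors are drawn uniformly, independently of each other and of the data. Block $k$ has prior mass $\alpha_k\propto e^{-\sqrt{n_k}}$, with $\sum_k\alpha_k=1/2$, shared equally among its members.

Consider model $f$ with data from $g_2$, at time $n=n_k$. For a member $F_\xi$, let $S$ be the number of $i\le n$ with $\xi(y_i)=1$. We compare the unnormalised posterior weights $\pi(\theta)e^{\kappa n\rho-\kappa L_n(\theta)}$. By \eqref{eq:weight}, the weight of $F_\xi$ is its prior mass times $W_n(S)$.

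Two of the first $n$ observations share a cell of block $k$ with probability at most $n^{-2}$. Almost surely this happens for only finitely many $k$. Condition on such a data sequence. For large $k$, the counts $S$ in block $k$ at time $n_k$ are independent $\mathrm{Bin}(n_k,1/2)$ variables, and different blocks are independent. Apply Lemma~\ref{lem:freeze} with $\eta=\sigma/16$, followed by the second Borel--Cantelli lemma. Almost surely, for infinitely many $k$, block $k$ has a leader whose weight is at least $16/\sigma$ times that of the rest of the block. Moreover, the leader's weight is at least
\[
\frac{\alpha_kW_n(x_n)}{N_n}\ge\frac{\alpha_k}2P_n(x_n)W_n(x_n)=e^{-nI(u)+o(n)} .
\]
The equality is Stirling's formula, since $P_nW_n$ is the $\mathrm{Bin}(n,(1+\tau)/2)$ mass function.

Almost surely, all other weights at time $n=n_k$ are negligible in comparison.
\begin{itemize}
\item By the strong law, $\theta=0$ has weight $e^{-\kappa n(D_0-\rho)+o(n)}$.
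\item The earlier blocks have at most $2^{n^{1/4}+1}$ members in total. Each count is $\mathrm{Bin}(n,1/2)$, so Hoeffding's inequality gives $\Pr(|S-n/2|>n^{3/4})\le2e^{-2\sqrt n}$. By a union bound and Borel--Cantelli, for large $k$ all these counts are within $n^{3/4}$ of $n/2$. The earlier blocks therefore have total weight at most $e^{-nI(0)+o(n)}$.
\item The later blocks have total prior mass $O(e^{-n^2})$, and $W_n\le2^n$.
\end{itemize}
Hence, almost surely, for infinitely many $k$ one member of block $k$ has posterior probability at least $1-\sigma/8$ at time $n_k$. By Fubini's theorem, we can fix the sign vectors so that this holds for almost every data sequence.

\emph{Step 5: conclusion.} At these times $m_{f,n}(\cdot|y^{(2)})$ is within $\sqrt2\sigma/8$ of the leader in $L^2$. By \eqref{eq:far} with $K\ge16$, its distance from each of $g_1$ and $g_2$ is at least
\[
\sigma\big(\sqrt{15/32}-\sqrt2/8\big)>\sigma/2 .
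\]
Lemma~\ref{lem:q} gives $\BD(F\|F')\ge\|F-F'\|_2^2/2$. Together with \eqref{eq:cons}, this shows that both limits superior are at least $\sigma^2/8=\Omega_\kappa(\epsilon)/512$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

We return to general $\phi$, $w$ and $M$, and write $G$ for the distribution with density $g$. Being continuous and integrable on $\R^p$, the density $g$ takes every value in $(0,M)$.

\begin{proof}[Proof of (a)]
When $\kappa\le1$, we have $(u-s)J(u)\ge0$ in \eqref{eq:J}. Thus $r_w\ge0$ on $[0,M]^2$, and $\rho_g(f_\theta)\ge0$ by \eqref{eq:r}. Each $e^{-wL_n(\theta)}$ is therefore a supermartingale starting at one. By the strong law it tends to zero unless $f_\theta=g$ almost everywhere.

The nonnegative supermartingale $\sum_{\theta:f_\theta\ne g}\pi(\theta)e^{-wL_n(\theta)}$ converges almost surely, and deleting finitely many terms does not change its limit. By Fatou's lemma, the expected limit is at most the prior mass of the remaining terms, which can be made arbitrarily small. The limit is thus zero, and the posterior probability of $g$ tends to one.
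\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: oscillation is rewarded.} For $s>0$ and $0<\sigma<1$, write $s_\pm=s(1\pm\sigma)$. Put
\[
b(s)=\frac{\phi(s_+)-\phi(s_-)}2,\qquad\gamma(s)=\frac sw\log\cosh\{wb(s)\}-\frac{d(s,s_+)+d(s,s_-)}2 .
\]
By \eqref{eq:d} and the continuity of $\phi'$, as $\sigma\to0$,
\[
\gamma(s)=\tfrac12s^2\phi'(s)\sigma^2\{ws\phi'(s)-1+o(1)\}.
\]
Since $\kappa>1$, there is $s\in(0,M)$ with $ws\phi'(s)>1$. Fix $\sigma$ such that $\gamma(s)>0$ and $s(1+\sigma)<M$.

Choose a cube $B$ on which $0<g<s/2$, and split it into sets $B_+$ and $B_-$ of equal $G$-probability. Let $\zeta=\ind_{B_+}-\ind_{B_-}$ and
\[
\Delta(t)=\int_Bd\big(g,g(1+t\zeta)\big)d\mu,\qquad0\le t\le\tfrac12 .
\]
This function is continuous and strictly increasing, with $\Delta(0)=0$. Next choose a cube $A$ around a point where $g=s$. Take it so small that it misses $B$, that $\gamma(g)>0$ and $(1+\sigma)g\le M$ on $A$, and that
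\[
\Gamma:=\int_A\gamma(g)d\mu<\Delta(\tfrac12).
\]
There is then a unique $t^*\in(0,1/2)$ with $\Delta(t^*)=\Gamma$.

\emph{Step 2: a family of models.} Let $\tau(y)=\tanh\{wb(g(y))\}$ on $A$, and $\tau=0$ elsewhere. For each $K\ge1$, partition $A$ into $K$ cells of equal $G$-probability. By Lyapunov's convexity theorem, given finitely many finite non-atomic measures, any measurable set can be split into two parts that carry half of each. Split every cell in this way for the three measures with densities
\[
g,\qquad g\tau,\qquad\chi(g(1+\sigma))-\chi(g(1-\sigma)).
\]
For $\xi\in\{-1,1\}^K$, let $\xi(y)$ equal $\xi_j$ and $-\xi_j$ on the two parts of cell $j$, and $0$ outside $A$. The model with index $t\in(0,1/2]$ consists of $g$, with prior mass $1/2$, and the functions
\[
F_{K,\xi}=g(1+\sigma\xi+t\zeta),\qquad\text{with prior masses }\frac{2^{-K}}{2K(K+1)} .
\]
Because $g$ was bisected, these are densities, and they lie in $\PM$ by the choice of $A$ and $B$. The second bisection gives $\E_g[\tau\xi]=0$. The third makes $\int\chi(F_{K,\xi})d\mu$ independent of $K$ and $\xi$.

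\emph{Step 3: the posterior odds.} Write $g_\pm=g(1\pm\sigma)$. The identity $e^{\pm x}=\cosh x\,(1\pm\tanh x)$ gives
\[
e^{-w\{\ell(y,F_{K,\xi})-\ell(y,g)\}}=e^{wT(y)}\{1+\tau(y)\xi(y)\},
\]
where
\begin{align*}
T={}&\ind_A\Big[\frac{\phi(g_+)+\phi(g_-)}2-\phi(g)+\frac{\log\cosh\{wb(g)\}}w\Big]+\ind_B\big[\phi(g(1+t\zeta))-\phi(g)\big]\\
&-\int_A\Big[\frac{\chi(g_+)+\chi(g_-)}2-\chi(g)\Big]d\mu-\int_B\big[\chi(g(1+t\zeta))-\chi(g)\big]d\mu .
\end{align*}
The function $T$ is bounded and does not depend on $K$ or $\xi$. By \eqref{eq:d}, $\E_gT=\Gamma-\Delta(t)$. The posterior odds against $g$ equal
\[
\exp\Big\{w\sum_{i\le n}T(y_i)\Big\}R_n,\qquad R_n:=\sum_{K\ge1}\frac{2^{-K}}{K(K+1)}\sum_\xi\prod_{i\le n}\{1+\tau(y_i)\xi(y_i)\}.
\]
The process $R_n$ is a nonnegative martingale, so it is almost surely bounded above. By Borel--Cantelli, for all large $n$ no two of the first $n$ observations share a cell of the partition with $K=n^4$. The product then averages to one over $\xi$, and so $R_n\ge1/\{n^4(n^4+1)\}$. Hence $n^{-1}\log R_n\to0$, and almost surely the odds equal
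\[
\exp\big[wn\{\Gamma-\Delta(t)\}+o(n)\big].
\]
They tend to zero if $t>t^*$, and to infinity if $t<t^*$.

\emph{Step 4: two neighbouring models.} Take $0<\eta\le\min(\epsilon/4,\ t^*/2,\ 1/2-t^*)$. Let $h$ be the model with index $t^*+\eta$, and $f$ the model with index $t^*-\eta$. Corresponding densities have the same support, and their logarithms differ by at most $4\eta\le\epsilon$. Under $h$ the posterior concentrates on $g$. Under $f$ the posterior probability of $g$ tends to zero, while every other member gives $B_+$ probability $(1+t^*-\eta)G(B_+)$. The claim follows with $\delta_0=t^*G(B_+)/2$, which does not depend on $\epsilon$.

Under Bayes' rule the odds against $g$ are $R_n'\prod_{i\le n}\{1+t\zeta(y_i)\}$. Here $R_n'$ is $R_n$ with $\sigma$ in place of $\tau$, and is again a nonnegative martingale. Since $\E_g\log(1+t\zeta)=G(B_+)\log(1-t^2)<0$, these odds tend to zero almost surely in both models.
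\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:iff} and~\ref{cor:cal}}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Let $\kappa\le1$. Theorem~\ref{thm:upper} with $\epsilon\downarrow0$, together with Lemma~\ref{lem:q}, gives $m_{f,n}\to g$ in $L^2$ almost surely, and hence in measure. Now $\TVD(g,m_{f,n})=\int(g-m_{f,n})_+d\mu$, and the integrand is dominated by $g$. The TVD therefore tends to zero. The second statement is Theorem~\ref{thm:fixed}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cal}]
Suppose that $w=H/V$ gives $\kappa\le1$. Then $w\omega\le1$ on $\{g>0\}$, and
\[
H=wV\le w\,\E_g[\omega^2\psi^2]\le\E_g[\omega\psi^2]=H .
\]
Equality forces $w\omega=1$ almost surely under $g$, and by continuity everywhere on $\{g>0\}$. Thus $\phi'(t)=1/(wt)$ on $(0,M)$. This contradicts the continuity of $\phi$ at $0$.
\end{proof}

\end{document}
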